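# The Price of Exchangeable Slots: Tight Bounds on Symmetry Breaking from Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Slot Attention treats its $K$ slots symmetrically. Only their independent Gaussian initial values in $\mathbb R^D$ can send them to different objects. We determine how reliably any permutation-equivariant module can do this. Let $\kappa=\sqrt{D(K^{2/D}-1)}$, which has order $\sqrt{\ln K}$ once $D\ge\ln K$.

First, we consider modules that are $L$-Lipschitz with respect to the largest displacement of a slot. For $L\gtrsim\kappa$, the best probability of binding $K$ slots to $K$ objects is $\exp(-\Theta(K\kappa/L))$, with absolute constants. Finding almost all objects is possible exactly when $L\gg\kappa$, and finding all of them exactly when $L\gg K\kappa$. Consequently, Slot Attention with polylogarithmic widths and weights needs $\Omega(\ln K/\ln\ln K)$ iterations.

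Second, we measure perturbations of the initialization in the Euclidean norm. This gives a Gaussian foam problem for the symmetric group. The optimal failure probability is $\Theta(\min\{1,S/L\})$, where $S=K^2$ for $D=1$, $S=K\sqrt{\ln K}$ for $D=2$, and $S=\sqrt K\,\kappa$ for $D\ge3$.

## 1 Introduction

### 1.1 Motivation

Chapter 13 of Locatello's dissertation [Loc21], based on [LWU+20], presents Slot Attention and proves that it is equivariant under permutations of the slots. The slots share all parameters and are drawn from one Gaussian distribution, so their number can be changed after training. In the reported experiments, accuracy declines as objects are added and generally improves with more iterations.

Equivariance ensures that every slot can represent every object. It does not ensure that the slots divide the objects among themselves. They must extract a one-to-one assignment from their initial noise, and they must do so through a map of bounded sensitivity. In this paper, we compute the cost of this requirement. Our limits hold however the module is designed or trained.

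### 1.2 Summary of Main Results

We address two questions.

1. *How reliably can exchangeable Gaussian slots be assigned to distinct objects?*

   Theorems 2 and 3 give matching upper and lower bounds for all $K$ and $D$, in two norms. Sorting the slots along one coordinate requires sensitivity of order $K^2$. For wide slots, the optimal orders are $K\sqrt{\ln K}$ and $\sqrt{K\ln K}$, respectively.

2. *Which changes to Slot Attention can avoid this cost?*

   Width beyond $\ln K$ changes only constants. With moderate weights, the number of iterations must grow with $K$ (Corollary 4). Tolerating a small fraction of missed objects saves a factor $K$ (Theorem 5). For wide slots, adding spare slots does not improve the order (Theorem 6). Replacing the Gaussian by random signs removes the obstruction (Proposition 7).

### 1.3 Relation with Prior Work

**Relation with the responsibility problem.** Ordering the elements of a set forces discontinuities [ZHP20, HSF23], and continuous canonicalization under permutations is impossible in dimension at least two [DLS24]. These results do not bound the probability of failure under random initialization. Randomness is an established way to break symmetry in equivariant networks [ACGL21, LPZK25]. Our concern is the sensitivity needed to use it.

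**Relation with near-collisions.** An equivariant map cannot separate equal slots, and a Lipschitz one cannot separate nearly equal slots [ZZL+22, KR23]. This is the closest quantitative obstruction we know. It concerns an event of probability at most $K^2L^{-D}$, which is negligible for wide slots. The true optimal failure probability has order $K\kappa/L$ for large $L$, in every dimension.

**Relation with foams.** Kindler, O'Donnell, Rao and Wigderson [KORW08] and Alon and Klartag [AK09] constructed fundamental domains of $\mathbb Z^n$ with surface area $O(\sqrt n)$. Braverman and Minzer [BM20] showed that permutation-invariant ones have optimal area $\Theta(n/\sqrt{\ln n})$. In our problem, the permutations themselves move the tile, and the measure is Gaussian. We borrow from this literature the use of consistent sampling [KT02, Hol07]. Since permutations have fixed points, our sampling distributions must shrink near collisions.

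## 2 Problem Formulation

We fix the input image and regard the output as a function of the initialization. The setting is as follows.

▷ The initialization is $Z=(z_1,\dots,z_K)\in\mathcal Z=(\mathbb R^D)^K$, with $K\ge2$ and $D\ge1$. Its law is the standard Gaussian measure $\gamma$. A learned mean and scale count as part of the module.

▷ We write $|\cdot|$ for the Euclidean norm, $\|Z\|_\infty=\max_i|z_i|$, and $\|Z\|_2=(\sum_i|z_i|^2)^{1/2}$.

▷ The objects have targets $y_1,\dots,y_K$ in the unit ball of a Euclidean space $\mathcal Y$, at pairwise distance at least $1$. Our impossibility results use only this separation.

▷ A *module* is a map $F:\mathcal Z\to\mathcal Y^K$ with $F(\tau Z)=\tau F(Z)$ for every permutation $\tau$ of the slots.

▷ Slot $i$ *finds* object $j$ if $|F_i(Z)-y_j|\le1/4$. The module *binds* if every object is found.

For $p\in\{2,\infty\}$, let $\mathcal F_p(L)$ be the class of modules satisfying
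$$\|F(Z)-F(Z')\|_\infty\le L\|Z-Z'\|_p .$$
Let $P_p(L)$ be the supremum of the probability of binding over $\mathcal F_p(L)$. The choice $p=\infty$ suits attention: in this norm, the competition between slots has a Lipschitz bound independent of $K$ and of the number of input features (Section 5.5).

The problem has a geometric form. Call a Borel set $A\subset\mathcal Z$ *$r$-separated* if its $K!$ images $\tau A$ have pairwise distance at least $r$ in $\|\cdot\|_p$. Define
$$\alpha_p(r)=\sup\{K!\,\gamma(A): A\text{ is }r\text{-separated}\}.$$

**Lemma 1.** *For every $L>0$, we have $\alpha_p(2/L)\le P_p(L)\le\alpha_p(1/(2L))$.*

Throughout, $c,C>0$ denote absolute constants that may change between occurrences, and $C_0$ is a sufficiently large absolute constant. From $x\le e^x-1\le xe^x$, the quantity $\kappa=\kappa(K,D)=\sqrt{D(K^{2/D}-1)}$ satisfies
$$\sqrt{2\ln K}\le\kappa\le K^{1/D}\min\{\sqrt D,\sqrt{2\ln K}\}.\tag{1}$$

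## 3 Analysis

**Theorem 2 (Slotwise perturbations).** *For all $K\ge2$, $D\ge1$ and $L\ge C_0\kappa$,*
$$\exp(-CK\kappa/L)\le P_\infty(L)\le\exp(-cK\kappa/L).$$

*Proof sketch.* (i) A small enlargement of a separated set still has measure at most $1/K!$, so it suffices to show that enlargement increases its measure quickly. (ii) For wide slots, a spectral argument finds slots along which the set has small sections, and we enlarge these one at a time. (iii) For narrow slots, we apply Brunn–Minkowski inside concentric balls. (iv) For the construction, we round the unordered slots to a random ordered template, with a separate tolerance for each slot. ∎

**Discussion.** Each slot contributes a risk of order $\kappa/L$, and no coordination between slots prevents these risks from accumulating. Increasing the width lowers $\kappa$ from order $K$ at $D=1$ to order $\sqrt{\ln K}$ at $D\approx\ln K$. After that it stays within a constant factor.

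**Theorem 3 (Euclidean perturbations).** *For all $K\ge2$, $D\ge1$ and $L>0$,*
$$c\min\{1,S/L\}\le1-P_2(L)\le C\min\{1,S/L\},\qquad
S=\begin{cases}K^2,&D=1,\\ K\sqrt{\ln K},&D=2,\\ \sqrt K\,\kappa,&D\ge3.\end{cases}$$

*Proof sketch.* Theorem 2 gives the lower bound with $\sqrt K\kappa$. A smooth version of the rounding matches it when $D\ge3$. On the line, the closest pair of slots costs more. In the plane, we rotate many close pairs about their midpoints. Every half-turn must change the assignment, and Fourier analysis adds the resulting costs in squares over about $\ln K$ distance scales. ∎

**Discussion.** Removing a layer of width $r$ around smooth walls costs about $r$ times their Gaussian area. Thus $S$ plays the role of the least Gaussian area of the walls in a tiling by a fundamental domain of the symmetric group. The lower bound on failure also covers modules that are $L$-Lipschitz in the Frobenius norm, since these belong to $\mathcal F_2(L)$.

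## 4 Implications for Slot Attention

### 4.1 How Many Iterations Are Needed?

Consider the Slot Attention algorithm of [Loc21, Chapter 13] with $T\ge1$ iterations, followed by a shared prediction head. The residual MLP and the head each have one hidden layer. Let $\Lambda\ge2$ bound all layer widths, the absolute values of all parameters, and the reciprocal of the constant added to the variance in LayerNorm.

**Corollary 4.** *If this module binds with probability at least $1/2$ on some input with $K\ge3$ objects, then*
$$T\ge\frac{c\ln K}{\ln(\Lambda\ln K)}.$$

**Implications.** At a fixed number of iterations, such as the three used in [Loc21], widths or weights must grow polynomially in $K$. This holds for every encoder, even though $K$ separated targets fit in $O(\ln K)$ dimensions.

### 4.2 What If Some Objects May Be Missed?

Let $\beta(L)$ be the infimum over $\mathcal F_\infty(L)$ of the expected fraction of objects not found.

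**Theorem 5.** *If $L\ge C_0\kappa$ and $\eta=\kappa/L$, then*
$$\frac{c\,\eta}{\ln(1/\eta)}\le\beta(L)\le C\eta^{1/4}.$$

**Implications.** Since $\beta$ is nonincreasing in $L$, along any sequence of parameters it tends to zero if and only if $L/\kappa\to\infty$. By Theorem 2, the corresponding condition for finding all objects is $L/(K\kappa)\to\infty$.

### 4.3 Do Spare Slots Help?

In the set prediction task of [Loc21], a scene may contain only $M\le K$ objects, and the target list is padded. Let the targets be $y_1,\dots,y_M$ together with $K-M$ copies of an "empty" target $y_0$. These $M+1$ vectors lie in the unit ball at pairwise distance at least $1$. Binding now means that the output is within $1/4$, in $\|\cdot\|_\infty$, of a permutation of this list.

**Theorem 6.** *If $1\le M\le K$, $D\ge1+\ln M$ and $L\ge C_0\sqrt{\ln K}$, the optimal probability of binding over $\mathcal F_\infty(L)$ is $\exp(-\Theta(M\sqrt{\ln K}/L))$.*

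### 4.4 Is the Gaussian Responsible?

**Proposition 7.** *If the slots are independent and uniform on $\{-1,1\}^D$, some module in $\mathcal F_\infty(1)$ binds $K$ objects with probability at least $1-\binom K2 2^{-D}$.*

*Proof.* The strictly increasing tuples of sign vectors, in lexicographic order, form a $2$-separated set. The module built from this set in the proof of Lemma 1 binds whenever the slots are distinct. ∎

**Implications.** Random signs have the same mean and covariance as the Gaussian. They are also independent and exchangeable, so the number of slots remains free. Yet for $L=1$ and $D\ge3\log_2K$, the optimal success probability changes from at most $e^{-cK}$ to at least $1-1/K$.

## 5 Proofs

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$, and let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. The volume $\omega_d$ of the unit ball of $\mathbb R^d$ satisfies $c\le\sqrt d\,\omega_d^{1/d}\le\sqrt{2\pi e}$. We use two classical inequalities for nonempty compact sets $X,Y\subset\mathbb R^d$.

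▷ *Brunn–Minkowski:* $\operatorname{vol}(X+Y)^{1/d}\ge\operatorname{vol}(X)^{1/d}+\operatorname{vol}(Y)^{1/d}$.

▷ *Gaussian isoperimetry* [Bor75, ST78]: the Euclidean $s$-neighborhood $X_s$ satisfies $\gamma_d(X_s)\ge\Phi(\Phi^{-1}(\gamma_d(X))+s)$, where $\Phi$ is the normal distribution function.

The function $H=(\ln\Phi)'$ is positive and decreasing, and $H(\Phi^{-1}(a)+1)\sim\sqrt{2\ln(1/a)}$ as $a\to0$. Hence
$$\gamma_d(X_s)\ge\bigl(1+cs\sqrt{\ln(1/a)}\bigr)\gamma_d(X)\qquad\text{if }\gamma_d(X)\le a\le\tfrac9{10},\ s\le1.\tag{2}$$

### 5.1 Proof of Lemma 1

Given $F\in\mathcal F_p(L)$, let $A$ be the set on which slot $i$ finds object $i$ for every $i$. The module binds exactly on $\bigcup_\tau\tau A$. Between points of two different images of $A$, the output of some slot changes by at least $1/2$. Thus $A$ is $1/(2L)$-separated.

Conversely, let $A$ be nonempty and $r$-separated. Define
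$$u_\tau(Z)=\bigl(1-\tfrac2r\operatorname{dist}_p(Z,\tau A)\bigr)_+,\qquad F(Z)=\sum_\tau u_\tau(Z)\,\tau(y_1,\dots,y_K).\tag{3}$$
At most one $u_\tau$ is positive at any point. The map $F$ is equivariant and binds on $\bigcup_\tau\tau A$. Each $u_\tau$ is $2/r$-Lipschitz. If $u_\tau(Z)$ and $u_{\tau'}(Z')$ are positive with $\tau\ne\tau'$, the triangle inequality gives $u_\tau(Z)+u_{\tau'}(Z')\le\frac2r\|Z-Z'\|_p$. Therefore $F\in\mathcal F_p(2/r)$. ∎

### 5.2 Proof of Theorem 2: Impossibility

A *section* of a set along some slots is obtained by fixing all the other slots. Let $\Pi_i$ be the operator on $L^2(\gamma)$ that integrates out slot $i$. Then $\Pi_i1_E(Z)$ is the measure of the section of $E$ along slot $i$ through $Z$.

**Lemma 8 (Small sections).** *Let $E\subset\mathcal Z$ be compact with $\gamma(E)>0$, and let $J$ be a set of $k\ge2$ slots. Suppose that $\tau E\cap E=\emptyset$ for every nontrivial permutation $\tau$ of $J$. Then some $i\in J$ satisfies*
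$$\int_E\Pi_i1_E\,d\gamma\le\min\{3/4,\,3/\sqrt k\}\,\gamma(E).$$

*Proof.* The $\Pi_i$ are commuting orthogonal projections. With $f=1_E/\sqrt{\gamma(E)}$, we can therefore define a random subset $\mathcal R\subset J$ by
$$\Pr[\mathcal R=I]=\Bigl\|\prod_{i\in I}\Pi_i\prod_{i\in J\setminus I}(1-\Pi_i)f\Bigr\|^2 .$$
Every section of $E$ along $I\subset J$ has $|I|!$ disjoint images of equal measure. Hence
$$\Pr[I\subset\mathcal R]=\Bigl\langle f,\prod_{i\in I}\Pi_if\Bigr\rangle\le\frac1{|I|!}.$$
Summing over $I$ gives
$$\mathbb E\,2^{|\mathcal R|}\le\sum_{j\ge0}\frac{k^j}{(j!)^2}\le e^{2\sqrt k}.$$
By Jensen's inequality, $\sum_{i\in J}\Pr[i\in\mathcal R]\le3\sqrt k$. Also, for distinct $i,j\in J$, we have $\Pr[i\in\mathcal R]+\Pr[j\in\mathcal R]\le1+1/2$. The index minimizing $\Pr[i\in\mathcal R]=\langle f,\Pi_if\rangle$ satisfies both bounds. ∎

By Lemma 1, it suffices to prove
$$\alpha_\infty(r)\le\exp(-cK\kappa r)\qquad\text{for }r\le1/\kappa.\tag{4}$$
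Let $A$ be $r$-separated. By inner regularity, we may take it compact and of positive measure. Put $s=r/3$. The images of $A+s\mathbb B^K$ are disjoint, so this set has measure at most $1/K!$.

**Step 1: a bound in every dimension.** Start with $E=A$ and repeat the following operation $\lfloor K/2\rfloor$ times. Apply Lemma 8 to the slots not yet used, and enlarge $E$ by $s\mathbb B$ in the slot it selects. Throughout, $E\subset A+s\mathbb B^K$, and more than $K/2$ slots are available.

The bound in Lemma 8 is thus at most $\theta\gamma(E)$, where $\theta=\min\{3/4,5/\sqrt K\}$. By Markov's inequality, sections of measure at most $\sqrt\theta$ carry a fraction at least $1-\sqrt\theta\ge1/8$ of the mass of $E$. Apply (2) to these sections, noting that $\ln(1/\sqrt\theta)\ge c\ln K$. Each operation multiplies $\gamma(E)$ by at least $1+cs\sqrt{\ln K}$. Since $s\sqrt{\ln K}\le1$, we obtain
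$$K!\,\gamma(A)\le\exp(-cKs\sqrt{\ln K}).$$
By (1), this proves (4) when $K^{1/D}\le C_1$, for any fixed absolute constant $C_1$.

**Step 2: narrow slots.** Put $n=KD$ and
$$\Gamma=(K!\,\omega_D^K/\omega_n)^{1/n}\ge c\sqrt K\,K^{1/D}.$$
Choose $C_1$ so that $K^{1/D}>C_1$ implies $\Gamma\ge2\sqrt K$, and assume this case.

Let $\phi(\rho)$ be the fraction of the volume of $\{\|Z\|_2\le\rho\}$ covered by the images of $A$. Intersect $A$ with this ball and add $s\mathbb B^K$. The resulting set has $K!$ disjoint images inside the ball of radius $\rho+s\sqrt K$. If $\phi(\rho)>0$, Brunn–Minkowski therefore gives
$$\rho\,\phi(\rho)^{1/n}+s\Gamma\le\rho+s\sqrt K .$$
Set $x=K\kappa s\le n$. By (1), $n\Gamma\ge c\sqrt n\,K\kappa$, so
$$\phi(\rho)\le\exp\bigl(-ns\Gamma/(2\rho)\bigr)\le\exp(-cx\sqrt n/\rho).$$

By the layer-cake formula, $\gamma$ is a mixture of uniform measures on centered balls, with $\rho^2\sim\chi^2_{n+2}$. Since $\mathbb Ee^{\rho^2/4}=2^{(n+2)/2}$, we have $\Pr[\rho>3\sqrt n]\le e^{-n}$. Hence, for some absolute $c_1\in(0,1]$,
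$$K!\,\gamma(A)=\mathbb E\,\phi(\rho)\le g(x):=(1-e^{-n})e^{-c_1x}+e^{-n}.$$
The value $g(n)$ is bounded away from $1$ and is at most $2e^{-c_1n}$. Thus $g(n)\le e^{-cn}$. The function $g$ is log-convex with $g(0)=1$, so $g(x)\le g(n)^{x/n}\le e^{-cx}$. This proves (4). ∎

### 5.3 Proof of Theorem 2: Construction

**Step 1: reducing the dimension.** Let $D'=\lceil\ln K\rceil+2\ge3$. If $D>D'$, we use only the first $D'$ coordinates of each slot. By (1), this increases $\kappa$ by at most a factor $e$. In the constructions for Theorems 2, 3 and 5, we may thus assume $D\le\ln K+3\le6\ln K$. Then $K^{2/D}\ge e^{1/3}$, and so $\sqrt D K^{1/D}\le2\kappa$.

Put $\ell=\sqrt{D/e}\,K^{-1/D}$. Bounding the Gaussian density by its maximum gives, for all $x\in\mathbb R^D$ and $t>0$,
$$\gamma_D(x+t\ell\,\mathbb B)\le t^D/K,\qquad D/\ell\le4\kappa.\tag{5}$$

**Step 2: a random fundamental domain.** Let $\Omega$ be the set of configurations with distinct slots. For $Z\in\Omega$, put $d_i=\min_{j\ne i}|z_i-z_j|$ and $\rho_i=d_i/3$. Given a probability density $\psi$ supported on $\mathbb B$, define a density on $\mathcal Z$ by
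$$q_Z(W)=\prod_{i=1}^K\rho_i^{-D}\,\psi\Bigl(\frac{w_i-z_i}{\rho_i}\Bigr).$$
We have $q_{\tau Z}(W)=q_Z(\tau^{-1}W)$. These $K!$ densities have disjoint supports because the balls $z_i+\rho_i\mathbb B$ are disjoint.

Draw a Poisson process of points $(W,h,t)\in\mathcal Z\times(0,\infty)^2$ with Lebesgue intensity. Among the points satisfying $h<q_{\tau Z}(W)$ for some $\tau$, take the one with least $t$. Let $\sigma(Z)$ be the corresponding $\tau$. For each $Z\in\Omega$, this is almost surely defined. Wherever it is defined, $\sigma(\tau Z)=\sigma(Z)\tau^{-1}$. Thus the level sets of $\sigma$ are the images of $\{\sigma=\mathrm{id}\}$.

**Lemma 9 (Consistent sampling).** *Let $N\subset\Omega$ be nonempty. Suppose that integrable functions $q^\pm$ satisfy $0\le q^-\le q_Z\le q^+$ for all $Z\in N$. With probability at least $\int q^-/\int q^+$, the map $\sigma$ is defined and constant on $N$.*

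*Proof.* Consider the earliest point with $h<\max_\tau q^+(\tau^{-1}W)$. Its coordinates $(W,h)$ are uniform in a region of volume at most $K!\int q^+$. This region contains the $K!$ disjoint regions $\{h<q^-(\tau^{-1}W)\}$, each of volume $\int q^-$. If the point lies in the one indexed by $\tau$, then $\sigma=\tau$ throughout $N$. ∎

In our applications, the event in this proof is jointly measurable in the configuration and the process, so Fubini's theorem applies.

**Step 3: stability on a ball.** Let $\psi$ be uniform and let $N=\{Z':\|Z'-Z\|_\infty\le r\}$. Suppose that $d_i>12r$ for all $i$. On $N$, each center moves by at most $r$ and each radius changes by at most $2r/3$.

The $i$th factor of $q_{Z'}$ is therefore at least $\omega_D^{-1}(\rho_i+2r)^{-D}$ on $z_i+(\rho_i-2r)\mathbb B$. It is at most $\omega_D^{-1}(\rho_i-2r)^{-D}$ and vanishes outside $z_i+(\rho_i+2r)\mathbb B$. By Lemma 9, $\sigma$ is constant on $N$ with probability at least
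$$\prod_i\Bigl(\frac{\rho_i-2r}{\rho_i+2r}\Bigr)^{2D}\ge\prod_i(1-12r/d_i)^{2D}.$$
The points whose open $r$-ball lies in $\{\sigma=\mathrm{id}\}$ form a closed $r$-separated set. Averaging over the process gives
$$\alpha_\infty(r)\ge\mathbb E\prod_i(1-12r/d_i)_+^{2D}.\tag{6}$$

**Step 4: averaging over the slots.** Assume $r\le c/\kappa$ and $D\ge2$. Define $b(v)=(1-12r/|v|)_+^{4D}$ for $|v|\le\ell$, and $b(v)=1$ otherwise. Each pair of slots determines at most two of the $d_i$. The product in (6) is thus at least
$$(1-12r/\ell)^{2DK}\prod_{i<j}b(z_i-z_j).$$
Integrating the tail bound (5) shows that, for every $x$,
$$\mathbb E[1-b(z_j-x)]\le48Dr\;\mathbb E\bigl[|z_j-x|^{-1};\,|z_j-x|\le\ell\bigr]\le\frac{96Dr}{K\ell}.$$
Whatever the earlier slots are, $\prod_{i<j}b(z_i-z_j)$ has expectation at least $1-96Dr/\ell$ over $z_j$. Integrating the slots in reverse order gives
$$\alpha_\infty(r)\ge(1-C\kappa r)^{2K}\ge e^{-CK\kappa r}.$$

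For $D=1$, take instead $A=\{Z:z_{i+1}\ge z_i+r\text{ for all }i<K\}$. Reversing the order of a pair requires moving one of its slots by at least $r$, so $A$ is $r$-separated. Adding the slots one at a time gives
$$\alpha_\infty(r)\ge(1-Kr)^K\qquad(D=1,\ r\le1/K).\tag{7}$$
Here $K\le2\kappa$. Lemma 1 completes the proof. ∎

### 5.4 Proof of Theorem 3

By Lemma 1, it suffices to show that $1-\alpha_2(r)$ has order $\min\{1,Sr\}$.

**Step 1: a rounding that is stable under noise, for $D\ge2$.** Use the construction above with $\psi(v)\propto(1-|v|^2)_+^{2D}$. If $v\sim\psi$, then $|v|^2\sim\mathrm{Beta}(D/2,2D+1)$. Therefore
$$\mathbb E|\nabla\ln\psi(v)|^2\le16D^2\,\mathbb E(1-|v|^2)^{-2}=16D^2\,\frac{\frac{5D}2(\frac{5D}2-1)}{2D(2D-1)}\le32D^2.$$

For almost every $Z$, the pairwise distances are distinct. Each $\rho_i$ is then differentiable, with $\|\nabla_Z\rho_i\|_2\le1$. Put $v_i=(w_i-z_i)/\rho_i$, and let $\iota_i$ embed $\mathbb R^D$ as slot $i$. The logarithmic gradient in $Z$ of the $i$th factor of $q_Z(W)$ is
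$$-\rho_i^{-1}\Bigl[\iota_i\nabla\ln\psi(v_i)+\bigl(D+\langle v_i,\nabla\ln\psi(v_i)\rangle\bigr)\nabla_Z\rho_i\Bigr].$$
Under $W\sim q_Z$, these vectors are independent. They have mean zero by integration by parts, and second moment at most $CD^2/d_i^2$. By Cauchy–Schwarz,
$$\int\|\nabla_Zq_Z(W)\|_2\,dW\le CD\Bigl(\sum_id_i^{-2}\Bigr)^{1/2}.\tag{8}$$

We claim that the right side has expectation at most $CS$. By (5), $\Pr[d_i\le t\ell]\le t^D$. For $D\ge3$, this gives $\mathbb E(\ell/d_i)^2\le3$, and hence the bound $C\sqrt K D/\ell\le C\sqrt K\kappa$. For $D=2$, it gives
$$\mathbb E\bigl[(\ell/d_i)^2;\,\ell/d_i\le\sqrt K\bigr]\le1+\ln K,\qquad \mathbb E\bigl[\ell/d_i;\,\ell/d_i>\sqrt K\bigr]\le2/\sqrt K.$$
Use Jensen's inequality for the first group of terms and subadditivity of the square root for the second. The expectation is at most $C\ell^{-1}\sqrt{K\ln K}\le CK\sqrt{\ln K}$, as claimed.

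We now use the Gaussian rotation of Maurey and Pisier [Pis86]. Let $G$ be an independent copy of $Z$, and put $Z_t=Z\cos t+G\sin t$. For each $t$, the vectors $Z_t$ and $\dot Z_t$ are independent standard Gaussians. The path almost surely stays in $\Omega$, because $z_i-z_j$ and the corresponding difference in $G$ are linearly independent. Integrating along the path and using (8) gives
$$\mathbb E\|q_Z-q_{Z_r}\|_{L^1}\le\int_0^r\mathbb E\int|\langle\nabla_Z q_{Z_t}(W),\dot Z_t\rangle|\,dW\,dt\le CSr.$$
Apply Lemma 9 with the minimum and maximum of these two densities. The probability that $\sigma(Z)\ne\sigma(Z_r)$ is at most their $L^1$ distance. We can therefore fix a realization of the process for which $\sigma$ is defined almost everywhere and
$$\Pr[\sigma(Z)\ne\sigma(Z_r)]\le CSr.\tag{9}$$

**Step 2: from noise stability to separation.** We may assume $r\le1$. Define $g_\tau(Z)=\Pr_G[\sigma(Z_r)=\tau]$. These functions sum to one and satisfy $g_\tau(Z)=g_{\mathrm{id}}(\tau Z)$. The total variation bound for shifted Gaussians shows that each is Lipschitz with constant $\cot(r)/\sqrt{2\pi}\le1/(2r)$.

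Let $A=\{g_{\mathrm{id}}\ge3/4\}$. On every other image of $A$, we have $g_{\mathrm{id}}\le1/4$, so $A$ is $r$-separated. Outside all images of $A$, we have $\Pr_G[\sigma(Z_r)\ne\sigma(Z)]>1/4$. By (9), $1-\alpha_2(r)\le CSr$.

For $D=1$, the same conclusion follows from $\alpha_2\ge\alpha_\infty$ and (7).

**Step 3: lower bounds for $D\ne2$.** Since $\|\cdot\|_2\le\sqrt K\|\cdot\|_\infty$, we have $\alpha_2(r)\le\alpha_\infty(r/\sqrt K)$. By (4) and monotonicity, in every dimension,
$$1-\alpha_2(r)\ge c\min\{1,\sqrt K\kappa r\}.\tag{10}$$
This settles $D\ge3$.

For $D=1$, monotonicity lets us assume $r\le K^{-2}$. Let $X$ count the pairs with $|z_i-z_j|\le r/2$. Swapping such a pair moves $Z$ by less than $r$, so $X>0$ excludes $Z$ from all images of an $r$-separated set. We have $cK^2r\le\mathbb EX\le K^2r$ and
$$\mathbb EX^2\le\mathbb EX+(\mathbb EX)^2+K^3r^2\le3K^2r.$$
Hence $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge cK^2r$.

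**Step 4: rotating pairs in the plane.** Let $D=2$. Divide $[0,1]^2$ into squares of side $h=1/\lceil\sqrt K\rceil$. Call a pair of distinct slots *active* if they are the only slots in an open square, and the closed disc having them as a diameter lies in that square. Active pairs are disjoint. Let $\delta_1,\dots,\delta_m$ be their distances, and put $\Sigma^2=\sum_a\delta_a^{-2}$.

We claim that every nonempty $r$-separated set $A$ satisfies
$$1-K!\,\gamma(A)\ge\mathbb E\,\frac{r\Sigma}{4+r\Sigma}.\tag{11}$$

Rotate each active pair about its midpoint, by its own angle. This preserves the list of active pairs and their distances. For a fixed list and fixed angles, it is an orthogonal map of $\mathcal Z$. Thus $\gamma$ is a mixture of uniform measures on the orbits. An orbit is a flat torus whose circles have radii $\delta_a/\sqrt2$.

Fix an orbit with $m\ge1$, and let $\varepsilon$ be the fraction of it outside $\bigcup_\tau\tau A$. All integrals in the rest of this step use its uniform probability measure. Let $v$ be the restriction of one of the functions $u_\tau$ in (3).

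A half-turn of pair $a$ is a transposition of slots. Hence $v$ is orthogonal to its translate by that half-turn, which means
$$\sum_{k\in\mathbb Z^m}(-1)^{k_a}|\hat v(k)|^2=0.$$
For every $a$, the frequencies with $k_a$ odd therefore carry half of the Fourier weight.

As in Ledoux's proof of Buser's inequality [Led94], we compare $v$ with a random translate. Let $\xi$ be a Gaussian shift with covariance $\Sigma^{-2}I$ in arclength coordinates. Put $x_k=\Sigma^{-2}\sum_{a:\,k_a\text{ odd}}\delta_a^{-2}\in[0,1]$. Using $2(1-e^{-x})\ge x$ on $[0,1]$, we get
$$\mathbb E\int|v(\cdot+\xi)-v|^2=2\sum_k|\hat v(k)|^2\bigl(1-e^{-\Sigma^{-2}\sum_ak_a^2/\delta_a^2}\bigr)\ge\sum_kx_k|\hat v(k)|^2=\frac12\int v^2.$$
Since $0\le v\le1$, the left side is at most
$$\mathbb E\int|v(\cdot+\xi)-v|\le\mathbb E\int|\langle\nabla v,\xi\rangle|\le\Sigma^{-1}\int|\nabla v|.$$

Now sum over $\tau$. The integrals of $u_\tau^2$ sum to at least $1-\varepsilon$. The gradient of $u_\tau$ has norm at most $2/r$ and vanishes almost everywhere on $\{u_\tau\in\{0,1\}\}$. The sets $\{0<u_\tau<1\}$ are disjoint and avoid all images of $A$. Therefore
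$$\frac{1-\varepsilon}2\le\frac{2\varepsilon}{r\Sigma}.$$
Rearranging and averaging over orbits proves (11).

**Step 5: counting the scales.** By (10), we may assume that $K$ exceeds an absolute constant. Let $V\le\Sigma^2$ be the sum of $\delta_a^{-2}$ over active pairs with $\delta_a\ge1/K$.

A pair $\{i,j\}$ contributes if $z_i$ lies in the central subsquare of side $h/3$ of some square, $1/K\le|z_j-z_i|<h/3$, and all other slots avoid that square. The first event has probability at least $c$. The last has conditional probability at least $(1-1/K)^K\ge1/4$. The Gaussian density is bounded below on $[0,1]^2$, so
$$\mathbb EV\ge cK^2\int_{1/K}^{h/3}\frac{dt}t\ge cK^2\ln K.$$

The contribution of $\{i,j\}$ is at most $V_{ij}=|z_i-z_j|^{-2}\,1\{1/K\le|z_i-z_j|\le1\}$. We have $\mathbb EV_{ij}\le C\ln K$ and $\mathbb EV_{ij}^2\le CK^2$. Overlapping pairs cannot both be active, and disjoint pairs have independent $V_{ij}$. Hence $\mathbb EV^2\le CK^4\ln^2K$.

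By the Paley–Zygmund inequality, $\Sigma\ge cK\sqrt{\ln K}$ with probability at least $c$. Equation (11) completes the proof. ∎

### 5.5 Proof of Corollary 4

One iteration computes queries from the normalized slots, takes a softmax over slots, and adds an offset $\epsilon\ge0$. It then forms a weighted mean of the values for each slot, and applies a shared GRU and a residual MLP.

LayerNorm has output norm and Lipschitz constant at most $\Lambda^C$. All keys and values therefore have norm at most $\Lambda^C$. If every slot moves at speed at most $1$, every logit moves at speed at most $a=\Lambda^C$. The logarithm of each softmax entry moves at speed at most $2a$, also after adding $\epsilon$. The logarithm of each normalized weight moves at speed at most $4a$. Thus the weighted means are $\Lambda^C$-Lipschitz in $\|\cdot\|_\infty$, for any number of slots and inputs.

Suppose that all coordinates of $Z$ lie in $[-R,R]$. In each coordinate, the GRU returns a convex combination of its state and a number in $[-1,1]$. The residual MLP has normalized input and adds at most $\Lambda^C$. All states therefore have norm at most $\Lambda^C(R+T)$.

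At a state $x$, the derivative of the GRU with respect to its state and input has norm at most $\Lambda^C(1+|x|)$. The whole module is thus Lipschitz on this cube, with constant $L=(\Lambda^C(R+T))^T$.

Take $R=\sqrt{2\ln(8KD)}$ and clip the initialization to the cube. Clipping is equivariant and $1$-Lipschitz, and it changes $Z$ with probability at most $1/4$. Hence $P_\infty(L)\ge1/4$. Theorem 2 and monotonicity give $P_\infty(L)\le e^{-cK/L}$ for all $L\ge1$, so $L\ge cK$.

If $T\le\ln K$, then $D\le\Lambda$ gives $K\le(\Lambda\ln K)^{CT}$, which is the claim. If $T>\ln K$, the claim is immediate. ∎

### 5.6 Proof of Theorem 5

**Lower bound.** Fix a set $I$ of more than $K/2$ slots, and condition on the others. Consider the set on which the slots in $I$ find distinct objects, with object indices increasing along $I$. As in Lemma 1, it is $1/(2L)$-separated under permutations of $I$.

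Since $|I|\ge\max\{2,K/2\}$, we have $K^{2/D}-1\le5(|I|^{2/D}-1)$. By (4), the slots in $I$ find distinct objects with probability at most $e^{-c_2K\eta}$, for an absolute $c_2>0$. Hence, for $k<K/2$,
$$\Pr[\text{at most }k\text{ objects are missed}]\le\binom Kk e^{-c_2K\eta}.$$
Choose $k=\lfloor c_3K\eta/\ln(1/\eta)\rfloor$. For a sufficiently small absolute $c_3$, the binomial coefficient is at most $e^{c_2K\eta/2}$. The expected number of missed objects is then at least $(k+1)(1-e^{-c_2K\eta/2})$. This is at least $c(k+1)$ when $K\eta\ge1$, and at least $cK\eta$ otherwise. Both cases give the claim.

**Upper bound.** If $K\le\eta^{-3/4}$, use Theorem 2. Otherwise put $r=2/L$, $\zeta=\eta^{1/4}$ and $m=\lceil\eta^{-1/2}\rceil$.

Partition $\mathbb R^D$ by random ball carving [CCG+98]. Balls of radius $\zeta\ell$ arrive as a homogeneous Poisson process in space and time, and each point joins the first ball covering it. By (5), every piece has Gaussian measure at most $\zeta/K$.

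Let $N(z)$ count the pieces meeting $z+r\mathbb B$. It is at most the number of balls meeting this set, up to and including the first that contains it. That number is geometric with success probability
$$\Bigl(\frac{\zeta\ell-r}{\zeta\ell+r}\Bigr)^D\ge1-C\eta/\zeta.$$
We can therefore fix a partition with $\mathbb E[N(z);\,N(z)\ge2]\le C\eta/\zeta$ for $z\sim\gamma_D$.

Group the pieces into blocks of measure between $m/K$ and $(m+1)/K$, leaving a remainder of measure at most $m/K$. Allot $m$ objects to each block. At most a fraction $1/m+m/K$ of the objects is left out.

Within a block, list the occupied pieces in a fixed order. For $j\le m$, label the slots in the $j$th occupied piece with the block's $j$th object. Give all other slots the label $0$. Call these labels $\lambda_i(Z)$, and define
$$F_i(Z)=\min\bigl\{1,\ r^{-1}\operatorname{dist}_\infty(Z,\{\lambda_i\ne\lambda_i(Z)\})\bigr\}\,y_{\lambda_i(Z)},$$
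where label $0$ produces the zero vector. This map is equivariant and $2/r$-Lipschitz.

Call a block *unstable* if it meets $z_i+r\mathbb B$ for some slot with $N(z_i)\ge2$. The expected number of unstable blocks is at most $CK\eta/\zeta$, and each loses at most $m$ objects.

In a stable block, the labels are constant under perturbations of size $r$. The number of objects lost is at most the shortfall of its slot count below $m$, plus the number of its pairs that share a piece. The expected shortfall is at most $\sqrt{m+1}$, by the binomial variance bound. Over all blocks, the expected number of pairs sharing a piece is at most $K\zeta$. Altogether,
$$\beta(L)\le\frac1m+\frac mK+\frac{Cm\eta}\zeta+\frac{\sqrt{m+1}}m+\zeta\le C\eta^{1/4}.\qquad∎$$

### 5.7 Proof of Theorem 6

The proof of Lemma 1 applies to sets $A$ that are invariant under permutations of the last $K-M$ slots and whose $K!/(K-M)!$ images have pairwise distance at least $r$. In (3), one sums over these images. We may assume $r\le c/\sqrt{\ln K}$.

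**Impossibility.** Take $A$ compact and put $s=r/3$. The set $A+s\mathbb B^K$ has measure at most $(K-M)!/K!$. It is disjoint from its image under any permutation that moves one of the first $M$ slots. It suffices to show
$$\gamma(A+s\mathbb B^K)\ge e^{cMs\sqrt{\ln K}}\,\gamma(A).$$

If $M\ge\sqrt K$, apply Step 1 of Section 5.2 to the first $M$ slots.

Otherwise, $b=\lfloor K/M\rfloor$ satisfies $b\ge2$ and $\ln b\ge c\ln K$. Choose $M$ disjoint groups of $b$ slots, each containing one of the first $M$. A section of $A+s\mathbb B^K$ along a group has $b$ disjoint cyclic shifts, so its measure is at most $1/b$. Enlarge $A$ by a Euclidean ball of radius $s$ in each group in turn. By (2), each enlargement multiplies the measure by at least $1+cs\sqrt{\ln b}$, which proves the bound.

**Construction.** Require the first coordinates of slots $1,\dots,M$ to exceed those of all other slots by at least $r$. If $M\ge2$, also require their remaining $D-1$ coordinates to lie in an $r$-separated set for $M$ slots. The images of the resulting set have pairwise distance at least $r$.

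The two requirements use independent coordinates. By Section 5.3 and (1), the second contributes a factor at least $e^{-CMr\sqrt{\ln M}}$ to the total measure of the images.

The first requirement is vacuous if $M=K$. Otherwise, condition on the $(M+1)$st largest first coordinate being $t$. The normal hazard rate at $x$ is at most $x_++1$, so the required gap has conditional probability
$$\Bigl(\frac{1-\Phi(t+r)}{1-\Phi(t)}\Bigr)^M\ge e^{-Mr(t_++2)}.$$
Since $\mathbb E\,t_+\le C\sqrt{\ln K}$, Jensen's inequality completes the proof. ∎

## 6 Discussion

We determined, up to absolute constants, the sensitivity that exchangeable Gaussian slots need in order to divide a scene. It grows at least like $K\sqrt{\ln K}$ in the slotwise norm, however wide the slots are.

**Limits.** Our constants are not optimized, so the results describe scaling and give no numerical prediction for ten slots. The optimal modules are existence results for a fixed image. We do not claim that they are efficient, regular in the image, or realizable by attention layers. In particular, Corollary 4 is only a lower bound, and Proposition 7 does not show that sign initialization trains better.

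**Open Problems.** The exact dependence on $\eta$ in Theorem 5 remains open. So does the optimal rate when outputs, as well as inputs, are measured in the Frobenius norm. Finally, we do not know whether Slot Attention with polylogarithmic widths and weights can bind $K$ objects in $O(\ln K)$ iterations.
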